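\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cov}{\operatorname{cov}}

\title{A sharp information threshold for\\ meta-analysis of Bayesian analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posteriors reported by $J$ related studies can be merged into a superposterior for an overall effect. The existing concentration theorem for the superposterior asks all studies to be uniformly informative, so that the total information grows linearly in $J$. General contraction theory lowers this to a large multiple of $\log J$. In this paper, we find the exact threshold for smooth models with $d$ parameters and arbitrarily heterogeneous studies. If the accumulated divergence between the true value and distant values is at least $c\log J$ with $c>d/2$, the superposterior concentrates almost surely. The constant $d/2$ cannot be lowered, even in the normal random-effects model. For $0<c\le d/2$, concentration can fail only on a set of true values of Hausdorff dimension at most $d-\lceil 2c\rceil$, and this bound is attained whenever $2c$ is not an integer.
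\end{abstract}

\section{Introduction}\label{sec:intro}

A random-effects meta-analysis links a collection of studies by treating their local effects $\theta_1,\theta_2,\ldots$ as independent draws from a distribution $P_\varphi$ with density $p(\cdot|\varphi)$. The overall effect $\varphi\in\Phi$ is given a prior $Q$. For studies that report posterior distributions $\Pi_j$ on their local effects, \citet{B} introduced the \emph{superposterior}
\begin{equation}\label{eq:super}
Q_J^*(d\varphi)\propto\prod_{j=1}^J h(\Pi_j|\varphi)\,Q(d\varphi),
\qquad h(\Pi|\varphi)=\int p(\theta|\varphi)\,\Pi(d\theta).
\end{equation}
Their main asymptotic result (Theorem B.3) states that, for compact $\Phi$, the superposterior concentrates at the true value $\varphi_0$. It requires that each false value be separated from $\varphi_0$ by a fixed amount of Kullback--Leibler (KL) divergence in \emph{every} study.

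This is a strong demand on a heterogeneous collection. A single study may be unable to tell certain values apart, and the studies that resolve the ambiguity may be rare.

\subsection{Problem description and main result}

We ask two questions. (i) How much information must the studies carry \emph{in total} for the superposterior to concentrate, if nothing is assumed about how the information is spread among them? (ii) With less information, how large is the set of true values at which concentration fails?

For smooth models with $d$ parameters, the answer to (i) is $\frac d2\log J$. The answer to (ii) is a step function: with information $c\log J$, the exceptional set has Hausdorff dimension at most
\[
d-\lceil 2c\rceil .
\]
Any positive multiple of $\log J$ thus confines failure to codimension one. Each further $\frac12\log J$ removes one more dimension, until no exception is left. Every step occurs in the normal random-effects model.

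\subsection{An illustrative example}\label{sec:illustration}

The following informal calculation, made rigorous in Appendix~\ref{app:sharp}, shows why a logarithm is needed. Let $\theta_j\sim\mathcal N(\varphi,1)$ and $\varphi_0=0$. Suppose that nearly all studies observe a binary outcome with marginal success probability
\[
\tfrac12+a\,\varphi(\varphi-1)^{2M}e^{-\varphi^2/4},
\]
where $a$ is small and $M$ is a large integer. These studies leave two plausible regions: one of width $J^{-1/2}$ around $0$, and one of width $J^{-1/(4M)}$ around $1$. The remaining studies do distinguish $0$ from $1$, with total KL divergence $c\log J$. The odds in favour of the wrong region are then about $J^{1/2-1/(4M)-c}$. If $c<1/2$ and $M$ is large, they diverge, although the likelihood ratio of $1$ to $0$ tends to zero.

\subsection{Further discussion of the setting}\label{sec:setting}

Let the local effects lie in a Borel space $\Theta$, and let $p(\cdot|\varphi)$ be jointly measurable densities with respect to a $\sigma$-finite measure $\lambda$. A \emph{design} is a sequence of $\sigma$-finite measures $\kappa_1,\kappa_2,\ldots$ on the space of probability measures on $\Theta$, such that
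\begin{equation}\label{eq:design}
\int\Pi\,\kappa_j(d\Pi)=\lambda\quad\text{for all }j.
\end{equation}
Given $\varphi$, the observations $\Pi_j$ are independent, and $\Pi_j$ has density $h(\cdot|\varphi)$ with respect to $\kappa_j$. This is the sampling model of \citet{B}, with the dominating measure allowed to depend on $j$; a common one would make the observations identically distributed. Equation~\eqref{eq:design} says that $h$ integrates to one whatever the density $p$.

Any study that reports a proper posterior under the flat prior $\lambda$ fits this description. If its data have density $f(D|\theta)$ with respect to a measure $\mu$, take $\kappa_j$ to be the image of $\{\int f(D|\theta)\lambda(d\theta)\}\mu(dD)$ under the map from data to posterior. No regularity of $f$ is needed. Informative local priors must be divided out first, since otherwise \eqref{eq:super} is in general misspecified. We do not treat the misspecified case.

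\subsection{Summary of contributions}

\begin{itemize}
\item Proving almost sure concentration above $\frac d2\log J$, for every design and at a polynomial rate.
\item Bounding the dimension of the exceptional set below this threshold.
\item Constructing designs which show that the threshold and all steps of the dimension bound are sharp.
\end{itemize}
We also record that sublinear information suffices for continuous models on any compact metric space.

\subsection{Organization of the paper}

Section~\ref{sec:results} states the concentration results, and Section~\ref{sec:examples} gives the matching examples. Section~\ref{sec:theory} derives the main theorem from two propositions on the volumes of Hellinger balls. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}. The appendices contain the proofs.

\section{Concentration of the superposterior}\label{sec:results}

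For $0<t\le1/2$, we measure the information in the first $J$ studies by
\[
K_J^t(\varphi_0,\varphi)=\frac1t\sum_{j=1}^J\Big\{1-\int h(\Pi|\varphi_0)^{1-t}h(\Pi|\varphi)^t\,\kappa_j(d\Pi)\Big\}.
\]
As $t\downarrow0$, this increases to the total KL divergence. At $t=1/2$ it equals $\rho_J(\varphi_0,\varphi)^2$, where
\[
\rho_J(\varphi,\psi)^2=\sum_{j=1}^J\int\Big(\sqrt{h(\Pi|\varphi)}-\sqrt{h(\Pi|\psi)}\Big)^2\kappa_j(d\Pi)
\]
is the sum of squared Hellinger distances. We write $U_J(\varphi,r)=\{\psi\in\Phi:\rho_J(\varphi,\psi)\le r\}$. Probabilities and almost sure statements refer to the true value $\varphi_0$.

\subsection{Compact parameter spaces}

We start with a simple result that needs no smoothness.

\begin{theorem}\label{thm:general}
Let $\Phi$ be a compact metric space, and let $\varphi\mapsto P_\varphi$ be continuous in total variation. Suppose that $Q\{\varphi:\KL(P_{\varphi_0};P_\varphi)<\varepsilon\}>0$ for all $\varepsilon>0$. Then there is a sequence $r_J=o(J)$ such that, for every design,
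\[
Q_J^*\{\varphi:\rho_J(\varphi_0,\varphi)^2\ge r_J\}\to0\quad\text{almost surely}.
\]
In particular, if $\liminf_J J^{-1}\rho_J(\varphi_0,\varphi)^2>0$ for each $\varphi\ne\varphi_0$, then $Q_J^*(\mathcal O)\to1$ almost surely for every neighbourhood $\mathcal O$ of $\varphi_0$.
\end{theorem}

\begin{remark}[KL separation alone is not enough]
For heterogeneous studies, Theorem B.3 of \citet{B} needs a further hypothesis, because its proof uses a strong law for non-identically distributed terms. Take $\Phi=\{0,1\}$ with the uniform prior, $\Theta=(0,1]$ and $p(\cdot|0)=1$. Let $p(\cdot|1)$ equal $\exp(-4^j)$ on $A_j=(2^{-j-1},2^{-j}]$ for $j\ge1$, and let it be constant on $(1/2,1]$. Study $j$ observes whether $\theta_j\in A_j$. Its KL divergence is at least $2^{j-1}-2^{-j-1}\ge3/4$, so conditions (i)--(iii) of that theorem hold at $\varphi_0=0$. However, only finitely many of these events occur. The likelihood ratio therefore has a positive limit, and $Q_J^*$ does not concentrate. This is why we use $K_J^t$ with $t>0$.
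\end{remark}

\subsection{Smooth models}

Our main result makes two assumptions. Both concern the meta-analyst's model, and neither involves the studies.
\begin{itemize}
\item[(A1)] $\Phi$ is a closed cube in $\R^d$, and $Q$ has a Lebesgue density bounded away from $0$ and $\infty$.
\item[(A2)] Each $p(\theta|\cdot)$ is positive and infinitely differentiable on $\Phi$, and for every multi-index $a$ and every $q\ge1$,
\[
\sup_{\varphi\in\Phi}\int\Big|\frac{\partial_\varphi^a p(\theta|\varphi)}{p(\theta|\varphi)}\Big|^qP_\varphi(d\theta)<\infty .
\]
\end{itemize}
For example, (A2) holds for normal effects with unknown mean and positive definite covariance, where the ratios are polynomials in $\theta$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). For every design and every $c>0$, there is a set $E_c\subset\Phi$ with the following properties.
\begin{itemize}
\item[(i)] If $c>d/2$, then $E_c$ is empty. If $c\le d/2$, its Hausdorff dimension satisfies
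\[
\dim_H E_c\le d-\lceil2c\rceil .
\]
\item[(ii)] For each $\varphi_0\notin E_c$ there is $b>0$ such that, for every $t\in(0,1/2]$,
\[
Q_J^*\{\varphi:K_J^t(\varphi_0,\varphi)\ge c\log J\}=O(J^{-b})\quad\text{almost surely}.
\]
If $c>d/2$, any $b<c-d/2$ may be used.
\end{itemize}
\end{theorem}

The theorem assumes no identifiability. To pass to concentration in the usual sense, call $\varphi_0$ \emph{$c$-separated} if, for every neighbourhood $\mathcal O$ of $\varphi_0$, there is $t\in(0,1/2]$ such that
\[
\inf_{\varphi\notin\mathcal O}K_J^t(\varphi_0,\varphi)\ge c\log J\quad\text{for all large }J.
\]

\begin{corollary}\label{cor:main}
Assume (A1) and (A2). If $\varphi_0\notin E_c$ is $c$-separated, then $Q_J^*(\mathcal O)\to1$ almost surely for every neighbourhood $\mathcal O$ of $\varphi_0$. When $c>d/2$, this holds at every $c$-separated value.
\end{corollary}

\begin{remark}[Bounded likelihood ratios]
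Suppose that $p(\theta|\varphi)/p(\theta|\varphi_0)\ge a>0$ throughout, as for Bernoulli effects with $\Phi\subset(0,1)$. The functions $(1-t+tx-x^t)/t$ and $x-1-\log x$ vanish to second order at $1$, and their second derivatives have ratio $(1-t)x^t$. Hence $K_J^t$ is at least $(1-t)a^t$ times the total KL divergence. A total KL divergence of $c'\log J$ outside every neighbourhood, with $c'>c$, then implies $c$-separation.
\end{remark}

\section{Examples showing sharpness}\label{sec:examples}

In both examples, $\lambda$ is Lebesgue measure and $Q$ is any prior satisfying (A1). The separation holds with $t=1/2$, and hence with every $t$. Proofs are in Appendix~\ref{app:sharp}.

\subsection{Example 1: Unknown mean}

\begin{theorem}\label{thm:mean}
Let $P_\varphi=\mathcal N_d(\varphi,\Id)$ and $\Phi=[-2,2]^d$. Let $k\in\{1,\ldots,d\}$ and $0<c<k/2$, and put $Z=\{0\}^k\times[-2,2]^{d-k}$. There are a design and a closed set $W$ disjoint from $Z$ such that every $\varphi_0\in Z$ is $c$-separated, and yet $Q_J^*(W)\to1$ almost surely under every $\varphi_0\in Z$.
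\end{theorem}

If $c<d/2$ and $2c$ is not an integer, we may take $k=\lceil2c\rceil$. The set $Z$ then attains the dimension bound of Theorem~\ref{thm:main}. The case $k=d$ shows that the threshold $d/2$ is optimal.

\subsection{Example 2: Unknown mean and covariance}

The threshold is also exact for the family used in the experiments of \citet{B}. There the local effects are bivariate normal, so $d=5$.

\begin{theorem}\label{thm:cov}
Let $P_\varphi=\mathcal N(\mu,\Sigma)$, where $\varphi\in\R^d$ lists the entries of $\mu$ and the upper triangular entries of $\Sigma$. Let $\Phi$ be a cube on which $\Sigma$ is positive definite. For every $\varphi_0\in\Phi$ and $0<c<d/2$, there are a design and a closed set $W\not\ni\varphi_0$ such that $\varphi_0$ is $c$-separated, and yet $Q_J^*(W)\to1$ almost surely.
\end{theorem}

\section{Volumes of Hellinger balls}\label{sec:theory}

In Section~\ref{sec:illustration}, concentration fails because the values that fit almost as well as $\varphi_0$ occupy far more volume than those that fit equally well. We quantify this imbalance by
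\[
\gamma(\varphi_0)=\inf_{\alpha>0}\ \limsup_{J\to\infty}\ \frac1{\log J}\log\frac{\vol U_J(\varphi_0,\log J)}{\vol U_J(\varphi_0,J^{-\alpha})}.
\]
The first proposition, proved in Appendix~\ref{app:prob}, says that the information only has to overcome this imbalance. The complexity of the model adds nothing on the scale $\log J$.

\begin{proposition}\label{prop:prob}
Assume (A1) and (A2). For every design, $\varphi_0\in\Phi$, $c>0$ and $t\in(0,1/2]$,
\[
\limsup_{J\to\infty}\frac{\log Q_J^*\{\varphi:K_J^t(\varphi_0,\varphi)\ge c\log J\}}{\log J}\le\gamma(\varphi_0)-c\quad\text{almost surely}.
\]
\end{proposition}

The second, proved in Appendix~\ref{app:geom}, is deterministic.

\begin{proposition}\label{prop:geom}
Assume (A1) and (A2). For every design, $\gamma\le d/2$ on $\Phi$, and
\[
\dim_H\{\gamma>k/2\}\le d-k-1\qquad(k=0,\ldots,d-1).
\]
\end{proposition}

Theorem~\ref{thm:main} follows by taking $E_c=\{\gamma\ge c\}$, $k=\lceil2c\rceil-1$ and $b<c-\gamma(\varphi_0)$.

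\section{Related work}\label{sec:related}

\subsection{Bayesian meta-analysis}

The superposterior, its sampling model and the question of its concentration are due to \citet{B}. More recently, \citet{WB} proved a Bernstein--von Mises theorem for a synthesis of learned group likelihoods in a replicated hierarchy. Their concern is the accumulation of approximation error, rather than the scarcity of information.

\subsection{Posterior concentration for independent observations}

The closest results are the contraction theorems of \citet{GV} and \citet{X}, which descend from \citet{S}. In a parametric model, Theorem 4 of \citet{GV} gives concentration in probability when the separation $\rho_J^2$ is of larger order than $\log J$. Theorem 5 of \citet{X} gives almost sure concentration at a sufficiently large multiple of $\log J$. Neither identifies the constant or describes what happens below it. The theorem of \citet{D} shows that the exceptional set has prior probability zero when the parameter is a measurable function of the data, but it does not bound the dimension. We are not aware of earlier versions of Theorems~\ref{thm:main}, \ref{thm:mean} and~\ref{thm:cov}. Theorem~\ref{thm:general}, by contrast, is a routine use of known techniques.

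Several of our tools come from this literature. Clipping a likelihood ratio goes back to \citet{H}, and summing fractional moments over a cover to \citet{W} and \citet{X}. Replacing the true law by a mixture over a small Hellinger ball is a device of \citet{LC}; see also \citet{Bi}, who likewise works with ratios of prior masses of Hellinger balls. The log-determinant count in Appendix~\ref{app:prob} is familiar from \citet{LW}. The quantity $\frac d2\log J$ is the classical cost of a $d$-dimensional prior \citep{CB}, and the preference of posteriors for flat modes is central to singular learning theory \citep{Wa}.

\subsection{Tame geometry}

Replacing a smooth map by Taylor polynomials on small cubes is Yomdin's method. Lemma~\ref{lem:grid} is a variant of Vitushkin's bound on covering numbers. Both are presented in \citet{YC}, and a related slicing argument appears in \citet{ZK}. We combine them with the theorem of \citet{CLR} on volumes in semialgebraic families. This combination produces the integer steps in Theorem~\ref{thm:main}.

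\section{Conclusion and future work}\label{sec:conclusion}

In a smooth model, no individual study has to be informative for the superposterior to concentrate. A total of $c\log J$ with $c>d/2$ is always enough, and smaller multiples of $\log J$ are enough outside sets of controlled dimension.

Our results do not decide the endpoints $2c\in\{1,\ldots,d\}$, where the upper bound and the examples differ by one step. It would also be of interest to find the thresholds under finite smoothness, for studies designed in response to earlier results, and for informative local priors that the meta-analyst does not know.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{A moment bound and the proof of Theorem~\ref{thm:general}}\label{app:general}

Throughout the appendices, we write $K_J^t(\varphi)=K_J^t(\varphi_0,\varphi)$, $\rho_J(\varphi)=\rho_J(\varphi_0,\varphi)$, and
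\[
L_J(\varphi)=\prod_{j=1}^J\frac{h(\Pi_j|\varphi)}{h(\Pi_j|\varphi_0)},\qquad I_J(A)=\int_AL_J\,dQ .
\]
Then $Q_J^*(A)=I_J(A)/I_J(\Phi)$, and $I_J(A)$ is a nonnegative supermartingale for fixed $A$. For $u,v\ge0$ and $0<t\le1/2$, two applications of the weighted arithmetic--geometric mean inequality give
\begin{equation}\label{eq:amgm}
t(\sqrt u-\sqrt v)^2\le(1-t)u+tv-u^{1-t}v^t\le(1-t)(\sqrt u-\sqrt v)^2 .
\end{equation}
So each summand of $K_J^t$ lies between the corresponding summand of $\rho_J^2$ and $1/t$ times that summand.

\begin{lemma}\label{lem:moment}
For $t\in(0,1/2]$ and $\varepsilon\in(0,1)$ there is $\delta=\delta(t,\varepsilon)\in(0,1)$ with the following property. If a Borel set $A$ is covered by $N$ balls $U_J(\varphi_i,\delta\rho_J(\varphi_i))$, $i=1,\ldots,N$, with centres in $A$, then
\[
\E\,I_J(A)^t\le N\,Q(A)^t\exp\Big\{-t(1-\varepsilon)\inf_AK_J^t\Big\}.
\]
\end{lemma}

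\begin{proof}
Since $x\mapsto x^t$ is subadditive, it suffices to treat the part $A_1$ of $A$ in the first ball. For $\varphi\in A_1$, write $u,v,w$ for $h(\cdot|\varphi_0),h(\cdot|\varphi_1),h(\cdot|\varphi)$. Let $g$ be $v/u$ clipped to $[1/M,M]$, where $M\ge4$ and $0/0=1$, and put $G=\prod_{j\le J}g(\Pi_j)$. By H\"older's inequality, independence and $x\le e^{x-1}$,
\begin{align*}
\E\,I_J(A_1)^t&\le\big(\E[I_J(A_1)G^{t-1}]\big)^t\big(\E\,G^t\big)^{1-t}\\
&\le Q(A)^t\sup_{\varphi\in A_1}\exp\sum_{j\le J}\int\{\chi+t(w-v)z\}\,d\kappa_j,
\end{align*}
where $z=g^{t-1}-1$ and $\chi=tvz+(1-t)u(g^t-1)$.

Let $\Delta$ be the middle expression in \eqref{eq:amgm}. Where no clipping occurs, $\chi=-\Delta$. Where $v>Mu$, we have $\Delta\le tv$ and $\chi\le-tv+M^{t-1}v$. Where $v<u/M$, we have $\Delta\le(1-t)u$ and $\chi\le-(1-t)u+M^{-t}u$. For large $M=M(t,\varepsilon)$, it follows that $\chi\le-(1-\varepsilon/2)\Delta$ everywhere. Hence
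\[
\sum_{j\le J}\int\chi\,d\kappa_j\le-t(1-\varepsilon/2)K_J^t(\varphi_1).
\]

Next, $|z|\le M$ and $\sqrt v\,|z|\le C|\sqrt v-\sqrt u|$ with $C=C(t,M)$. Indeed, if $v>Mu$, then $|z|\le1$ and $\sqrt v\le2(\sqrt v-\sqrt u)$. Otherwise $\sqrt v\le\sqrt{Mu}$, and $|z|$ is at most a constant times $|\sqrt{v/u}-1|$. Writing $w-v=(\sqrt w-\sqrt v)^2+2\sqrt v(\sqrt w-\sqrt v)$ and using the Cauchy--Schwarz inequality, we get
\[
\sum_{j\le J}\int(w-v)z\,d\kappa_j\le M\rho_J(\varphi,\varphi_1)^2+2C\rho_J(\varphi,\varphi_1)\rho_J(\varphi_1)\le(M+2C)\delta K_J^t(\varphi_1).
\]
Take $\delta=\varepsilon/(2M+4C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let the pairs $(\theta_j,\Pi_j)$ be independent with laws $p(\theta|\varphi_0)\Pi(d\theta)\kappa_j(d\Pi)$. By \eqref{eq:design}, the $\theta_j$ are i.i.d.\ from $P_{\varphi_0}$. Put
\[
I_J^\circ=\int\prod_{j\le J}\frac{p(\theta_j|\varphi)}{p(\theta_j|\varphi_0)}\,Q(d\varphi).
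\]
The strong law and Fatou's lemma, applied on KL neighbourhoods, give $\liminf J^{-1}\log I_J^\circ\ge0$ almost surely. Choose increasing $J_i$ with $\P(\inf_{J\ge J_i}J^{-1}\log I_J^\circ<-1/i)\le2^{-i}$, and set $a_J=J/i$ for $J_i\le J<J_{i+1}$. Then $a_J=o(J)$ does not depend on the design, and eventually $I_J^\circ\ge e^{-a_J}$. Also $\E[I_J^\circ|\Pi_1,\ldots,\Pi_J]\le I_J(\Phi)$. By Markov's inequality and the Borel--Cantelli lemma, eventually $I_J(\Phi)\ge J^{-2}e^{-a_J}$.

By compactness, $\Phi$ is a union of at most $J$ sets on which the family $P_\varphi$ has Hellinger diameter at most $\eta_J$, where $\eta_J\to0$. The triangle inequality in $L^2(\Pi)$ and \eqref{eq:design} show that $\rho_J(\varphi,\psi)$ is at most $\sqrt J$ times the Hellinger distance between $P_\varphi$ and $P_\psi$. With $\delta=\delta(\frac12,\frac12)$, let
\[
r_J=\delta^{-2}J\eta_J^2+2a_J+20\log J,\qquad A_J=\{\rho_J^2\ge r_J\}.
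\]
Choosing one centre in each of the sets that meet $A_J$, Lemma~\ref{lem:moment} gives $\E\,I_J(A_J)^{1/2}\le Je^{-r_J/4}\le J^{-4}e^{-a_J/2}$. So eventually $I_J(A_J)\le J^{-4}e^{-a_J}$ and $Q_J^*(A_J)\le J^{-2}$.

Finally, the functions $J^{-1/2}\rho_J(\cdot)$ are equicontinuous. If their lower limit is positive at each $\varphi\ne\varphi_0$, they are eventually bounded away from zero on each compact set not containing $\varphi_0$. This gives the last claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:prob}}\label{app:prob}

We group the values of $J$ into \emph{blocks} $(n/2,n]$, where $n$ runs through the powers of two and is taken large. Constants $C$ may change from line to line, and never depend on $n$ or $J$.

\subsection{Polynomial approximation}

\begin{lemma}\label{lem:approx}
Assume (A1) and (A2), and fix an integer $\ell\ge2$.
\begin{itemize}
\item[(a)] $\rho_J(\varphi,\psi)\le C\sqrt J\,|\varphi-\psi|$.
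\item[(b)] Partition $\Phi$ into $\nu\le Cn^{d/\ell}$ congruent cubes of side comparable to $n^{-1/\ell}$. For $J\le n$ there is a map $T_J$ from $\Phi$ to a Hilbert space, polynomial of degree less than $\ell$ on each cube, such that $\tilde\rho_J(\varphi,\psi)=\|T_J(\varphi)-T_J(\psi)\|$ satisfies $|\tilde\rho_J-\rho_J|\le Cn^{-1/2}$ on $\Phi\times\Phi$.
\item[(c)] The block $(n/2,n]$ splits into at most $C\nu^2\log^2n$ intervals, called \emph{epochs}, such that for $J$ in the epoch with first element $s$,
\[
\rho_s\le\rho_J\le(1+1/\log n)\rho_s+Cn^{-1/2}\quad\text{on }\Phi\times\Phi .
\]
\end{itemize}
\end{lemma}

We write $m$ for the number of monomials of degree less than $\ell$ in $d$ variables. Thus $T_J$ maps each cube into a subspace of dimension at most $m$.

\begin{proof}
Every smooth $f$ satisfies $\sup_\Phi|f|\le C\sum_{b\in\{0,1\}^d}\int_\Phi|\partial^bf|$. With (A2), this shows that $\sup_\varphi|\partial^ap(\cdot|\varphi)|$ is $\lambda$-integrable. By \eqref{eq:design}, it is $\Pi$-integrable for $\kappa_j$-almost every $\Pi$, so $h(\Pi|\cdot)$ can be differentiated under the integral sign. The ratio $\partial^ah/h$ is the mean of $\partial^ap/p$ under the probability measure $p\,d\Pi/h$. Jensen's inequality and \eqref{eq:design} give
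\[
\int|\partial^ah/h|^q\,h\,d\kappa_j\le\int|\partial^ap/p|^q\,p\,d\lambda .
\]
Each derivative of $\sqrt h$ equals $\sqrt h$ times a polynomial in these ratios. Its $L^2(\kappa_j)$ norm is therefore bounded uniformly in $j$ and $\varphi$. This proves (a).

On each cube, replace $\sqrt{h(\cdot|\varphi)}$ by its Taylor polynomial of degree $\ell-1$ at the centre. The error in $L^2(\kappa_j)$ is at most $C/n$. Let $T_J$ collect these polynomials in $\bigoplus_{j\le J}L^2(\kappa_j)$. The total error is at most $C\sqrt J/n$, which proves (b).

For cubes $S,S'$ and $(\varphi,\psi)\in S\times S'$, we can write
\begin{equation}\label{eq:gram}
\tilde\rho_J(\varphi,\psi)^2=\xi^\top G_J^{S,S'}\xi .
\end{equation}
Here $\xi\in\R^{2m}$ lists the monomials of $\varphi$ and $\psi$ about the two centres, so $|\xi|\le C$. The matrices $G_J^{S,S'}$ are partial sums of positive semidefinite matrices with bounded entries. Hence
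\[
\Psi_J=\sum_{S,S'}\log\det\big(\Id+nG_J^{S,S'}\big)
\]
is nondecreasing in $J$, with values in $[0,C\nu^2\log n]$. Let the epochs be the level sets of $\lfloor\Psi_J\log n\rfloor$. Within an epoch, and for each pair of cubes, the eigenvalues of $(\Id+nG_s)^{-1}(\Id+nG_J)$ are at least $1$ and have product at most $e^{1/\log n}$. So each is at most $e^{1/\log n}$, and $\tilde\rho_J^2\le e^{1/\log n}(\tilde\rho_s^2+C/n)$. Together with (b), this proves (c).
\end{proof}

\subsection{The denominator}

Fix $\alpha>0$. We show that almost surely, for all large $J$,
\begin{equation}\label{eq:den}
I_J(\Phi)\ge\tfrac16\,Q\big(U_J(\varphi_0,J^{-\alpha})\big).
\end{equation}
Within a block, $V_J=Q(U_J(\varphi_0,n^{-\alpha/2}))$ is nonincreasing, and it is at least $n^{-C}$ by Lemma~\ref{lem:approx}(a). The level sets of $\lfloor\log V_J\rfloor$ thus divide the block into $O(\log n)$ intervals.

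Let $J'$ be the last element of one interval, and let $U=U_{J'}(\varphi_0,n^{-\alpha/2})$. Let $\mathbb M$ be the law of $(\Pi_1,\ldots,\Pi_{J'})$ when $\varphi\sim Q(\cdot|U)$. Squared Hellinger distance is subadditive over products, so $\mathbb M$ is within $n^{-\alpha/2}$ of the true law in total variation. Its density with respect to the true law of the first $J$ observations is $I_J(U)/Q(U)$. Let $F$ be the event that this density is at most $1/2$ for some $J\le J'$. Splitting $F$ according to the first such $J$ gives
\[
\P(F)-n^{-\alpha/2}\le\mathbb M(F)\le\P(F)/2 .
\]
So $\P(F)\le2n^{-\alpha/2}$, which is summable over all intervals and blocks. Outside $F$, we have $I_J(\Phi)\ge V_{J'}/2\ge V_J/(2e)$ throughout the interval. Since $n^{-\alpha/2}\ge J^{-\alpha}$, this proves \eqref{eq:den}.

\subsection{The numerator}

Fix $0<\varepsilon<\min(c,1/2)$, take $\delta=\delta(t,\varepsilon)$, and choose $\ell$ with $3d/\ell<t\varepsilon$. Let $s$ be the first element of an epoch.

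Every Borel set $A\subset\{\rho_s\ge1\}$ has a cover as in Lemma~\ref{lem:moment}, at time $s$, with $N\le C\nu\log n$. To see this, intersect $A$ with one cube and one of the $O(\log n)$ shells $\{R\le\rho_s<2R\}$, $R=1,2,4,\ldots$. The image of this piece under $T_s$ has diameter at most $5R$ and lies in a space of dimension at most $m$. A maximal subset of the piece that is $\delta R/2$-separated for $\tilde\rho_s$ therefore has bounded size. The $\rho_s$-balls of radius $\delta R$ around its points cover the piece.

Lemma~\ref{lem:moment} and the maximal inequality for the supermartingale $I_J(A)^t$ now give
\begin{equation}\label{eq:num}
\P\Big(\sup_{J\ge s}I_J(A)>n^\varepsilon Q(A)e^{-(1-\varepsilon)\inf_AK_s^t}\Big)\le C\nu n^{-t\varepsilon}\log n .
\end{equation}
We apply this to the two sets
\[
A'=\{K_s^t\ge(c-\varepsilon)\log n,\ \rho_s\le\tfrac12\log n\},\qquad A''=\{\rho_s>\tfrac12\log n\}.
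\]
Both lie in $\{\rho_s\ge1\}$, by \eqref{eq:amgm}. Summed over the epochs of a block, the probabilities in \eqref{eq:num} are at most $C\nu^3n^{-t\varepsilon}\log^3n$. This is summable over blocks, so almost surely only finitely many of the events occur.

For $J$ in the epoch, \eqref{eq:amgm}, Lemma~\ref{lem:approx}(c) and $\rho_s^2\le2n$ give
\[
K_J^t\le K_s^t+(\rho_J^2-\rho_s^2)/t\le(1+C/\log n)K_s^t+C .
\]
Hence $\{K_J^t\ge c\log J\}\subset A'\cup A''$. Moreover $A'\subset U_J(\varphi_0,\log J)$, and $K_s^t\ge\frac14\log^2n$ on $A''$. Combining these facts with \eqref{eq:den}, we find that almost surely, for all large $J$,
\[
Q_J^*\{K_J^t\ge c\log J\}\le6n^\varepsilon\,\frac{n^{-(1-\varepsilon)(c-\varepsilon)}Q(U_J(\varphi_0,\log J))+e^{-(\log^2n)/8}}{Q(U_J(\varphi_0,J^{-\alpha}))}.
\]
The denominator is at least $n^{-C}$, so the second term is smaller than any power of $J$. By (A1), $Q$ is comparable to volume. Letting $\varepsilon$ and $\alpha$ tend to zero along sequences completes the proof. \qed

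\section{Proof of Proposition~\ref{prop:geom}}\label{app:geom}

We use two published facts. ``Definable'' means definable in $\R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and the exponential function.
\begin{itemize}
\item[(F1)] If $X\subset\R^q\times\R^d$ is semialgebraic with bounded fibres $X_y\subset\R^d$, then $y\mapsto\vol X_y$ is a polynomial in globally subanalytic functions and their logarithms. In particular, it is definable \citep{CLR}.
\item[(F2)] The structure $\R_{\mathrm{an},\exp}$ is o-minimal \citep{DM}. Consequently, the sets in a definable family have a uniformly bounded number of connected components \citep[Chapter 3]{vdD}.
\end{itemize}
Let $\cov(B,r)$ be the least number of Euclidean balls of radius $r$ that cover $B$.

\begin{lemma}\label{lem:grid}
Suppose that $B\subset\Phi$ meets every affine subspace of $\R^d$ in at most $C_0$ connected components. Then, for integers $0\le k<d$ and $0<\eta\le r\le1$,
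\[
\cov(B,r)\le C\big\{r^{-(d-k-1)}+\cov(B,\eta)(\eta/r)^{d-k}\big\},
\]
where $C$ depends only on $C_0$ and $\Phi$.
\end{lemma}

\begin{proof}
Take a uniformly random translate of the cubic grid of mesh $r$. Call the affine span of a face, of any dimension, a \emph{flat}. For each closed grid cube meeting $B$, choose a face of least dimension that meets $B$, and let $P$ be its flat. The relative boundary of the face misses $B$, so its relative interior contains a whole component of $B\cap P$. This component and $P$ determine the face, and a face belongs to at most $2^d$ cubes. The number of cubes meeting $B$ is thus at most $2^dC_0$ times the number of flats meeting $B$.

At most $Cr^{-i}$ flats of codimension $i$ meet $\Phi$. Also, the expected number that meet a given ball of radius $\eta$ is at most $\binom di(2\eta/r)^i$. Use the first bound for $i\le d-k-1$ and the second for $i\ge d-k$, and choose a translate that does no worse than the average.
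\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geom}]
By Lemma~\ref{lem:approx}(a), $\vol U_J(\varphi_0,J^{-\alpha})\ge J^{-d(1/2+\alpha)}/C$. Hence $\gamma\le d/2$.

By countable stability of Hausdorff dimension, it suffices to bound the dimension of $\{\gamma>\beta\}$ for each $\beta\in(k/2,(k+1)/2)$. Put $\sigma=(\beta-k/2)/2$. Fix $\ell\ge2$, and then $\alpha\in(0,1/4)$ with $(2k+m)\alpha<\sigma$. In the block $(n/2,n]$, set
\[
R=2\log n,\qquad r=n^{-\alpha}/2,\qquad\eta=n^{-1/2-2\alpha}.
\]

\emph{Step 1: reduction to a definable family.} If $\gamma(x)>\beta$, then
\[
\vol U_J(x,\log J)\ge n^\beta\vol U_J(x,J^{-\alpha})
\]
for infinitely many $J$, where $n$ ends the block of $J$. Let $s$ begin the epoch of $J$, and write $\tilde U_s$ for closed $\tilde\rho_s$-balls. Lemma~\ref{lem:approx} gives $U_J(x,\log J)\subset\tilde U_s(x,R)$ and $\tilde U_s(x,r)\subset U_J(x,J^{-\alpha})$. So, for some cubes $S$ and $S'$, the point $x$ belongs to
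\[
B=B(s,S,S')=\Big\{x\in S:\ \vol\big(\tilde U_s(x,R)\cap S'\big)\ge\frac{n^\beta}{\nu}\vol\big(\tilde U_s(x,r)\cap S\big)\Big\}.
\]
Each block has at most $C\nu^4\log^2n$ such sets.

By \eqref{eq:gram}, the two sets whose volumes are compared are fibres of semialgebraic families that depend only on $d$ and $\ell$. The parameters are $x$, the radii, the cubes and the entries of $G_s^{S,S'}$ and $G_s^{S,S}$. With $n^\beta/\nu$ as one more parameter, (F1) shows that all the sets $B$ belong to a single definable family. So do their affine sections. By (F2), Lemma~\ref{lem:grid} applies to them with $C_0$ depending only on $d$ and $\ell$.

\emph{Step 2: covering at the fine scale.} Let $\{x_i\}$ be a maximal subset of $B$ that is $r/2$-separated for $\tilde\rho_s$. By Lemma~\ref{lem:approx}, $|x-y|\le\eta$ implies $\tilde\rho_s(x,y)\le Cn^{-2\alpha}\le r/2$. The sets $\tilde U_s(x_i,r)\cap S$ therefore cover the open Euclidean $\eta$-neighbourhood $B^\eta$ of $B$ in $S$.

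The points $T_s(x_i)$ are $r/2$-separated in a space of dimension at most $m$. So any point of $S'$ lies in at most $C(R/r)^m$ of the balls $\tilde U_s(x_i,R)$. By the definition of $B$, and since $\nu\vol S'=\vol\Phi$,
\[
\vol B^\eta\le\nu n^{-\beta}\sum_i\vol\big(\tilde U_s(x_i,R)\cap S'\big)\le Cn^{-\beta}(R/r)^m .
\]
The side of $S$ exceeds $\eta$, so a ball of radius $\eta/2$ centred in $S$ has volume at least $\eta^d/C$ inside $S$. Packing such balls gives $\cov(B,\eta)\le C\eta^{-d}\vol B^\eta$. Hence, for large $n$,
\[
\cov(B,\eta)\,\eta^{d-k}\le Cn^{-2\sigma+(2k+m)\alpha}\log^mn\le n^{-\sigma}.
\]

\emph{Step 3: covering at a coarse scale.} Lemma~\ref{lem:grid}, with radii $\eta$ and $n^{-\sigma}$, now yields
\[
\cov(B,n^{-\sigma})\le Cn^{\sigma(d-k-1)}.
\]
All the sets $B$ of one block are thus covered by $Cn^{4d/\ell+\sigma(d-k-1)}\log^2n$ balls of radius $n^{-\sigma}$. Every point of $\{\gamma>\beta\}$ is covered in infinitely many blocks. The sum of the $D$th powers of all the radii is finite whenever
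\[
D>d-k-1+\frac{4d}{\ell\sigma},
\]
so $\dim_H\{\gamma>\beta\}\le D$ for every such $D$. Since $\sigma$ does not depend on $\ell$, we may let $\ell\to\infty$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:mean} and~\ref{thm:cov}}\label{app:sharp}

We prove the two theorems together, with $k=d$ in Theorem~\ref{thm:cov}. Choose $c'>c$ and an integer $M$ such that
\begin{equation}\label{eq:margin}
c'+k/(4M)<k/2 .
\end{equation}
A \emph{coin} is a measurable function $g:\Theta\to[0,1]$ whose mean $q_g(\varphi)=\int g\,dP_\varphi$ is bounded away from $0$ and $1$ on $\Phi$. If study $j$ uses the coin $g$, it observes a toss with success probability $g(\theta_j)$. It also observes which cell contains $\theta_j$, in a countable partition of $\Theta$ into bounded sets of positive measure. We choose the first cell to have probability at least $1-2^{-j}$ under every $P_\varphi$. The cell label serves only to make the flat-prior posterior proper, so that these studies form a design.

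\subsection{A coin that separates two values}

Let $\varphi_1\in\Phi$ differ from $\varphi_0$ in the first coordinate of the mean and in nothing else. In Theorem~\ref{thm:mean}, take $\varphi_1=\varphi_0+e_1$, where $e_1$ is the first unit vector. Let $g_0$ indicate that $\theta^{(1)}$ lies in a remote half-line in the direction of this shift. As the half-line recedes, $q_{g_0}(\varphi_1)\to0$ and $q_{g_0}(\varphi_0)/q_{g_0}(\varphi_1)\to0$.

Write $\mathrm{kl}(\varphi)$ and $\mathrm{hel}^2(\varphi)$ for the KL divergence and squared Hellinger distance from the law of one toss under $\varphi_0$ to its law under $\varphi$. At $\varphi_1$, both equal $(1+o(1))q_{g_0}(\varphi_1)$. By continuity, we can therefore fix $g_0$, a number $\omega>0$ and a closed neighbourhood $W$ of $\varphi_1$ in $\Phi$ such that
\begin{equation}\label{eq:W}
\omega\,\mathrm{hel}^2>c\quad\text{and}\quad\omega\,\mathrm{kl}<c'\quad\text{on }W.
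\end{equation}
In particular, $\varphi_0\notin W$. In Theorem~\ref{thm:mean}, we take $W=\{\varphi:|\varphi^{(1)}-1|\le\zeta\}$ for a small $\zeta>0$. These choices are then the same for all $\varphi_0\in Z$.

\subsection{Coins that favour the wrong value}

Next we construct coins $g_1,\ldots,g_\tau$ such that $u=(q_{g_1},\ldots,q_{g_\tau})$ satisfies
\begin{align}
|u(\varphi)-u(\varphi_0)|&\ge|\varphi-\varphi_0|/C&&(\varphi\in\Phi\setminus W),\label{eq:steep}\\
\vol\{\varphi\in W:|u(\varphi)-u(\varphi_0)|\le r\}&\ge r^{d-k+k/(2M)}/C&&(0<r\le1).\label{eq:flat}
\end{align}

\emph{Unknown mean.} Let a prime denote the first $k$ coordinates. Gaussian convolution gives
\[
\int\partial^a_{\theta'}e^{-|\theta'|^2/2}\,P_\varphi(d\theta)=2^{-k/2}\,\partial^a_{\varphi'}e^{-|\varphi'|^2/4}.
\]
So any polynomial in $\varphi'$ times $e^{-|\varphi'|^2/4}$ is the mean of a bounded function. For small $a_0>0$, there are thus coins with
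\[
q_{g_i}(\varphi)=\tfrac12+a_0\,\varphi^{(i)}|\varphi'-e_1|^{2M}e^{-|\varphi'|^2/4}\qquad(1\le i\le k).
\]
For $k<i\le d$, let $g_i$ indicate that $\theta^{(i)}>0$. Since $|\varphi'-e_1|\ge\zeta$ outside $W$, \eqref{eq:steep} holds. For \eqref{eq:flat}, let $\varphi'$ range within $r^{1/(2M)}/C$ of $e_1$, and let the other coordinates range within $r/C$ of those of $\varphi_0$.

\emph{Unknown mean and covariance.} Let $V\subset L^1(\lambda)$ be the finite-dimensional span of $p(\cdot|\varphi_0)$ and the derivatives $\partial^ap(\cdot|\varphi_1)$ with $|a|<2M$. Nonzero polynomial multiples of distinct normal densities are linearly independent, as one sees by comparing growth along a generic line. It follows that $p(\cdot|\varphi)\notin V$ for $\varphi\ne\varphi_0,\varphi_1$. Since the Fisher information is nonsingular, it also follows that the $d$ first derivatives of $p$ at $\varphi_0$ are linearly independent modulo $V$.

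We use coins $\frac12+f$, where $|f|\le1/4$ and $f$ annihilates $V$. Their means equal $\frac12$ at $\varphi_0$ and are $\frac12+O(|\varphi-\varphi_1|^{2M})$ near $\varphi_1$. Any finite list of them therefore satisfies \eqref{eq:flat}. By the Hahn--Banach theorem, we can choose $d$ of them whose means have an invertible Jacobian at $\varphi_0$. This gives \eqref{eq:steep} near $\varphi_0$. By the same theorem, every other point in the closure of $\Phi\setminus W$ has a neighbourhood on which some such coin has mean bounded away from $\frac12$. By compactness, finitely many further coins give \eqref{eq:steep}.

\subsection{The superposterior}

Let $\omega\log J+O(1)$ of the first $J$ studies use $g_0$, and let the others cycle through $g_1,\ldots,g_\tau$. The reported posterior is a sufficient statistic, and discarding the cell label can only decrease Hellinger distance. For large $J$, \eqref{eq:W} and \eqref{eq:steep} thus give $\rho_J^2\ge c\log J$ on $W$ and $\rho_J^2\ge J|\varphi-\varphi_0|^2/C$ outside $W$. So $\varphi_0$ is $c$-separated with $t=1/2$.

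Almost surely, all but finitely many studies report the first cell. For those studies, the likelihood equals that of the toss times $1+O(2^{-j})$, uniformly in $\varphi$. Every individual likelihood factor is continuous and positive on $\Phi$. The labels therefore change $\log L_J(\varphi)$ by an amount that is almost surely bounded in $J$ and $\varphi$.

Consider a coin with mean $q=q(\varphi)$ that has been used $N$ times, with success frequency $\hat q$. Let $q_0=q(\varphi_0)$, and let $\Lambda$ be the total KL divergence of its $N$ tosses. Their log-likelihood ratio is
\[
-\Lambda+N(\hat q-q_0)(\operatorname{logit}q-\operatorname{logit}q_0).
\]
Here $\Lambda$ is comparable to $N(q-q_0)^2$. By the law of the iterated logarithm, the second term is almost surely $O(\sqrt{\Lambda\log\log J})$, uniformly in $\varphi$. Let $\Lambda_J(\varphi)$ be the sum of $\Lambda$ over the coins. Then, for each $\varepsilon\in(0,1)$, almost surely
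\[
|\log L_J(\varphi)+\Lambda_J(\varphi)|\le\varepsilon\Lambda_J(\varphi)+O(\log\log J)\quad\text{uniformly on }\Phi .
\]

Outside $W$, \eqref{eq:steep} gives $\Lambda_J\ge J|\varphi-\varphi_0|^2/C$. On the set in \eqref{eq:flat} with $r=J^{-1/2}$, \eqref{eq:W} gives $\Lambda_J\le c'\log J+C$. Integrating against $Q$, we obtain
\[
I_J(\Phi\setminus W)\le J^{-d/2+o(1)},\qquad I_J(W)\ge J^{-(d-k)/2-k/(4M)-(1+\varepsilon)c'-o(1)}.
\]
By \eqref{eq:margin}, the second exponent exceeds the first when $\varepsilon$ is small. Hence $Q_J^*(W)\to1$ almost surely. \qed

\end{document}
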